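# Pólya Urns as Logical Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logical hidden Markov models (LOHMMs) can represent every consistent probabilistic context-free grammar. We ask whether one fixed LOHMM can also represent a source that learns from its own output by counting with pseudocounts, that is, a Pólya urn.

For exact representation with the standard finite-domain selection distribution, we give a complete answer. An urn with at least two colours is a LOHMM if and only if it has exactly two colours and its pseudocounts are non-integer rationals with an integer sum. Thus the binary add-½ rule of Krichevsky and Trofimov is a LOHMM, whereas Laplace's add-one rule is not. The models we construct need only unary functors and rational parameters. The lower bound allows arbitrary functors and real parameters.

## 1. Introduction

Logical hidden Markov models (Kersting, De Raedt, & Raiko, 2006) replace the states of a hidden Markov model by logical atoms. Since atoms can hold terms of unbounded size, a finite model can have an unbounded memory. Kersting et al. use this memory as a stack to show that every consistent probabilistic context-free grammar (PCFG) is a LOHMM. They also give a LOHMM for the language $a^nb^nc^n$.

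In both constructions, the memory records syntactic structure. It could also record statistics. Consider a user who chooses between two editors with a fixed but unknown preference. After seeing the first editor $a$ times and the second $b$ times, a Bayesian observer with a symmetric Beta prior predicts the first with probability
$$\frac{a+m}{a+b+2m}.$$
Here $m$ is a pseudocount, the device that Kersting et al. use, with $m=1$, to train their models. Can this learning rule itself be a LOHMM?

A LOHMM can easily store $a$ and $b$. The difficulty is that it has finitely many parameters and must emit a symbol at every transition. It therefore cannot use rejection sampling, nor wait for a long division to finish.

We show that the answer depends on the arithmetic of the pseudocounts. The rule above is a LOHMM exactly when $m\in\{\frac12,\frac32,\frac52,\dots\}$. Unequal pseudocounts such as $(\frac13,\frac23)$ are possible too, but no choice works for three or more symbols. These statements concern exact equality of distributions and finite selection domains.

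The lower bound comes from the primes in the denominators of sequence probabilities. Most of our work goes into showing that this is the only obstacle. We cut off an exact sampler when it runs late, and we repair the resulting error in bounded time without computing it. In particular, each urn that passes the arithmetic test can be sampled exactly, with finitely many kinds of coins, in worst-case constant time per symbol.

Section 2 fixes notation and Section 3 states the classification. Section 4 describes the general construction, and Section 5 gives a much simpler one for the add-½ rule. Section 6 reviews related work. The proofs are collected in the appendices.

## 2. Preliminaries

A *LOHMM* $M$ has finitely many abstract transitions $p:\mathtt H\xleftarrow{\mathtt O}\mathtt B$, where $p$ is a probability and $\mathtt H,\mathtt O,\mathtt B$ are atoms. The probabilities of the transitions with a common body $\mathtt B$ sum to one. In a ground state, the model takes the most specific matching body, chooses one of its transitions, moves to the head $\mathtt H$ and emits $\mathtt O$. Finitely many clauses $p:\mathtt H\leftarrow\mathtt{start}$ choose the first state.

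Variables left unbound are filled in by the *selection distribution*. As in the work of Kersting et al. (2006), each such variable is drawn independently from a finite domain attached to its argument position. The *parameters* of $M$ are its transition and selection probabilities. We write $P_M(w)$ for the probability that the output begins with the word $w$.

A *procedure* is a multitape Turing machine that can toss coins from a fixed finite set with rational biases. All running times are **worst-case** over the coin tosses. A procedure is *linear* if it takes $O(n)$ steps, where $n\ge1$ is given in unary and any other input has length $O(n)$. Constants may depend on the urn.

We write $(x)_n=x(x+1)\cdots(x+n-1)$, and $v\preceq w$ if $v$ is a prefix of $w$. Logarithms are binary.

## 3. Which Urns Are LOHMMs?

**Definition 1.** Let $k\ge2$, let $\alpha_1,\dots,\alpha_k$ be positive reals, and let $\gamma$ be their sum. The *Pólya urn* with these pseudocounts is the process on $k$ symbols, or colours, whose output begins with $w$ with probability
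$$P(w)=\frac{(\alpha_1)_{n_1}\cdots(\alpha_k)_{n_k}}{(\gamma)_{|w|}},\tag{1}$$
where $n_t$ is the number of occurrences of symbol $t$ in $w$.

Equivalently, one draws a probability vector from a Dirichlet prior and then draws independent symbols from that vector. For two colours we use the symbols $1,0$, with pseudocounts $\alpha,\beta$ and counts $a,b$.

**Example 1.** Laplace's rule, $\alpha=\beta=1$, gives $P(1^n)=1/(n+1)$, so every prime occurs in a denominator. The rule of Krichevsky and Trofimov (1981), $\alpha=\beta=\frac12$, predicts with probabilities $(2a+1)/(2a+2b+2)$, whose denominators also involve every prime. In products, however, the odd primes cancel. For instance, $P(1^n)=\binom{2n}{n}4^{-n}$.

**Definition 2.** An urn is *admissible* if $k=2$, both pseudocounts are non-integer rationals, and their sum is an integer.

**Theorem 1 (Lower bound).** *If a LOHMM $M$, with arbitrary functors and real parameters, satisfies $P_M(w)=P(w)$ for all $w$, then the urn is admissible.*

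*Moreover, fix an inadmissible urn with rational pseudocounts. If a LOHMM with rational parameters agrees with it on all words of length at most $T$, then the common denominator of its parameters has $\Omega(T)$ bits.*

**Theorem 2 (Construction).** *For every admissible urn there is a LOHMM $M$ with $P_M(w)=P(w)$ for all $w$. It has rational parameters, its functors have arity at most one, and it makes no use of the selection distribution.*

In particular, adding the same pseudocount $m>0$ to each of $k\ge 2$ counts defines a LOHMM if and only if $k=2$ and $2m$ is an odd integer.

Theorem 2 cannot be obtained from the encoding of PCFGs. To compare the two, stop the urn with probability $\frac12$ after each symbol. This gives the distribution $Q(w)=2^{-|w|}P(w)$ on nonempty words. For an admissible urn, $Q$ is represented by a LOHMM with an $\mathtt{end}$ state.

**Theorem 3.** *For no two-colour urn is $Q$ the distribution of a PCFG.*

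The support of $Q$ is the regular language $\{0,1\}^+$, so this separation is due to the probabilities alone.

## 4. Constructing the Model

Fix an admissible urn. The construction has four parts.

**(1) Doubling.** A generative model may prepare symbols before it emits them. It therefore suffices to double the length of the prepared output in linear time.

**Lemma 1.** *For $n=1,2,4,\dots$, let $\Lambda_n$ be a distribution on strings of length $O(n)$, called records. Suppose that:*

- *each record has an output in $\{0,1\}^n$, computable in linear time and distributed according to $P$;*
- *$\Lambda_1$ has rational probabilities;*
- *a linear procedure turns a sample of $\Lambda_n$ into a sample of $\Lambda_{2n}$ whose output extends the old one.*

*Then there is a LOHMM as in Theorem 2.*

**(2) Generation.** We begin with an exact generator that is fast with high probability. It reads fair bits. It ignores the first bit and then performs a sequence of *trials*, each of which prints at most one symbol.

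Choose an integer $s\ge4^{11}$ such that $s\alpha$ and $s\beta$ are integers. The current weights are $A=s(\alpha+a)$ and $B=s(\beta+b)$. The generator works in blocks. At the start of a block it stores the weights as $A_0,B_0$, sets $N_0=A_0+B_0$, and computes integers $h,m,q$ with
$$4^h\le N_0<4^{h+1},\qquad m=3h+3,\qquad q=\Big\lfloor\frac{2^m}{N_0+2^h}\Big\rfloor .$$
The block lasts for $\lfloor2^h/s\rfloor+1$ symbols, so $A+B-N_0\le2^h$ in each of its trials.

A trial reads an $m$-bit number $x$, most significant bit first. It stops reading as soon as one of the first two cases below is certain.

1. If $x<qA_0$, print $1$.
2. If $x\ge2^m-qB_0$, print $0$.
3. Otherwise let $z=x-qA_0$ and $r=z\bmod2^h$. If $z\ge q2^h$ or $r\ge A+B-N_0$, print nothing. If not, print $1$ when $r<A-A_0$ and $0$ otherwise.

Exactly $qA$ values of $x$ print $1$ and exactly $qB$ print $0$. Hence the output follows the urn.

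A *run* $y$ is the string of bits read up to the end of some trial, and $\mathrm{out}(y)$ is the word printed. Each word $w$ has two *direct runs* $d_0(w)$ and $d_1(w)$. The subscript is the ignored bit. After it, a trial reads only zeros when it is to print $1$, and only ones when it is to print $0$.

**Lemma 2.** *The generator executes a run $y$ in time $O(|y|)$. There is an integer $c_0$ such that $|d_i(w)|\le c_0|w|$ for all nonempty $w$.*

Let $K\ge c_0$ be a constant, chosen below. Stop the generator after the first trial at whose end it has printed $n$ symbols or read more than $Kn$ bits. The resulting run is *$n$-timely* if its length is at most $Kn$, and *$n$-late* otherwise. For $|w|=n$ we obtain $P(w)=G_n(w)+R_n(w)$, where
$$G_n(w)=\sum_{\substack{y\ n\text{-timely}\\ \mathrm{out}(y)=w}}2^{-|y|},\qquad R_n(w)=\sum_{\substack{y\ n\text{-late}\\ \mathrm{out}(y)\preceq w}}2^{-|y|}\,\frac{P(w)}{P(\mathrm{out}(y))}.\tag{2}$$
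Thus $R_n(w)$ is the probability that $w$ loses through the deadline.

**(3) Estimation.** To restore this probability, we need only an unbiased estimate of it with a very small range.

**Definition 3.** A function $f$ has *rate* $c\in\mathbb Z$ if a linear procedure returns $Z\in\{-1,0,1\}$ with $f=2^{cn}\,\mathbb E[Z]$ on every input.

Put $E=2c_0+2$ and $\kappa_n=2^{-En}$.

**Lemma 3.** *There is an integer $J\ge E$ such that, for $K=4J+20$:*

*(i) a linear procedure returns each $n$-late run $y$ with probability $2^{Jn-|y|}$, and otherwise returns nothing;*

*(ii) $R_n(w)$ has rate $-E$.*

Part (ii) is where admissibility matters. The terms of $R_n(w)$ have denominators that no fixed set of coins can produce. The difference $P(w)-G_n(w)$ avoids these denominators, but the obvious estimate of it has far too large a range. Appendix B combines the two expressions so that both defects disappear.

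**(4) Repair.** The records of stage $n$ are the $n$-timely runs and one token $\bot_w$ for each $w\in\{0,1\}^n$. The token $\bot_w$ has output $w$. Define
$$\Lambda_n(\bot_w)=R_n(w)+\kappa_n,\qquad \Lambda_n(d_1(w))=2^{-|d_1(w)|}-\kappa_n,\tag{3}$$
and $\Lambda_n(y)=2^{-|y|}$ for every other $n$-timely run. These numbers are nonnegative, and the records with output $w$ have total probability $P(w)$.

To *extend* a run means to continue it with fresh bits until the stopping rule for $2n$ applies. Given a record of stage $n$ with output $u$, the doubling procedure is as follows.

1. Set $y^*:=d_0(u0^n)$. **If** the record is $\bot_u$, **return** $y^*$.
2. Extend the record to a run $y$. **If** $y$ is $2n$-late, **return** $y^*$. **If** $y\ne y^*$, **return** $y$.
3. Choose at most one of the following branches, with respective probabilities $2^{|y^*|}2^{-Jn}$, $\;2^{|y^*|}\kappa_n$ and $2^{|y^*|}2^{n+1}\kappa_{2n}$.
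   - **(a)** Call the procedure of Lemma 3(i). If it gives a run, extend that run to $y$. **If** $y$ is $2n$-timely and $u\preceq\mathrm{out}(y)$, **return** $y$.
   - **(b)** Extend $d_1(u)$ to $y$. Discard $y$ if it is $2n$-late. If $y=d_1(uv)$ for some $v\in\{0,1\}^n$, discard it with probability $2^{|y|-|d_1(u)|}\kappa_{2n}/\kappa_n$. **If** $y$ is not discarded, **return** $y$.
   - **(c)** Draw $v\in\{0,1\}^n$ uniformly, and draw $Z\in\{-1,0,1\}$ with $R_{2n}(uv)=\kappa_{2n}\mathbb E[Z]$. With probability $(1+Z)/2$, **return** $\bot_{uv}$.
4. **Return** $y^*$.

For each $u$, line 3 is reached with a known probability. The three branches spend part of it to give every record other than $y^*$ its correct probability. The record $y^*$ collects what is left, and it is correct because probability is conserved.

## 5. A Direct Model for the Add-½ Rule

The general construction yields very large models. For $\alpha=\beta=\frac12$ there is a simple alternative that uses fair coins only.

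Consider a transducer with a stack, initially empty, and a bit $\sigma$. It draws $\sigma$ uniformly and prints it. It then translates each input symbol into a letter: $1$ becomes $\mathtt d$, and $0$ becomes a uniformly chosen letter among $\mathtt a,\mathtt b,\mathtt c,\mathtt c'$. Writing $\bar\sigma=1-\sigma$, it acts as follows.

| Letter | Stack | Print | Then |
|---|---|---|---|
| $\mathtt c$ | any | $01$ | |
| $\mathtt c'$ | any | $10$ | |
| $\mathtt a$ or $\mathtt d$ | any | $\sigma\sigma$ | push the letter |
| $\mathtt b$ | top is $\mathtt b$ or $\mathtt d$ | $\sigma\sigma$ | push $\mathtt b$ |
| $\mathtt b$ | top is $\mathtt a$ | $\bar\sigma\bar\sigma$ | pop |
| $\mathtt b$ | empty | $\bar\sigma\bar\sigma$ | $\sigma:=\bar\sigma$ |

Take independent copies numbered $0,1,2,\dots$, and feed the output of copy $j+1$ to copy $j$. The first $n$ symbols of a copy need only $\lfloor n/2\rfloor$ symbols of the next one. So the cascade is well defined, and its first $n$ symbols take $O(n)$ operations.

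**Theorem 4.** *The output of copy $0$ is the urn with $\alpha=\beta=\frac12$.*

Lemma 1 turns the cascade into a LOHMM. A record consists of the random bits used so far, and the doubling procedure recomputes the cascade with additional bits.

## 6. Related Work

Our results connect two lines of research: the expressivity of sequence models, and exact sampling with limited resources.

In the first line, the closest result is Theorem 2 of Kersting et al. (2006), which rests on the probabilistic Greibach normal form of Abney, McAllester, and Pereira (1999). Theorem 3 shows that urns are beyond its reach. Its proof is a weighted variant of the interchange argument of Ogden, Ross, and Winklmann (1985).

Dharmadhikari (1964) showed that an exchangeable function of a stationary countable Markov chain is a countable mixture of i.i.d. sequences. Our models realize continuous mixtures, which is possible because their hidden chains are not stationary. Freer and Roy (2012) relate the urn and mixture descriptions of computable exchangeable sequences, without time bounds. Bottou and Viegas (2026) add pseudocount updates to grammars as a primitive. We ask when such an update can be carried out with fixed parameters.

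In the second line, the methods of Knuth and Yao (1976) and Han and Hoshi (1997) sample exactly from fair bits, as does the recent online method of Draper and Saad (2026). They bound the expected number of tosses, whereas a LOHMM needs a bound on every execution. The lazy comparison in our generator comes from this tradition. Göbel, Liu, Manurangsi, and Pappik (2024) make approximate samplers exact by a rarely executed correction, again in expected time. Feldman et al. (1993) study which coins can simulate dice in bounded time. To our knowledge, neither an exact sampler for a Pólya urn with finitely many coins and worst-case constant delay, nor the classification, was known.

Several of our tools are classical. The count of primes in Appendix A follows the method of Christol (1986). The exclusion of irrational pseudocounts is an instance of a theorem of Galochkin, which we derive in the manner of Rivoal (2022). Definition 3 is a scaled, linear-time form of gap counting (Fenner, Fortnow, & Kurtz, 1994). Obtaining a die from the rotations of a word of prime length is an idea of Dijkstra (1990). The halving in Section 5 was suggested by a recurrence of Gessel (1992) for the super Catalan numbers, which are the values $4^{|w|}P(w)$ of the add-½ rule.

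## 7. Conclusions

We have determined which Pólya urns are LOHMMs with finite selection domains. A fixed LOHMM can reproduce exact Bayesian learning of a continuous parameter, although it tosses boundedly many coins per symbol. For Dirichlet priors, the boundary is given by the arithmetic condition of Definition 2. Functors of higher arity, repeated variables and irrational parameters do not move it. We have not addressed approximate representation or selection distributions over infinite domains.

## Appendix A. Proof of Theorem 1

Suppose $P_M=P$. Keep the logical structure of $M$ fixed and regard its parameters as indeterminates. Each state has finitely many successors, and the probability of each step is a product of boundedly many parameters. So $P_M(w)$ is an integer polynomial of degree $O(|w|+1)$.

**Algebraic solutions.** The equations $(\gamma)_{|w|}P_M(w)=\prod_t(\alpha_t)_{n_t}$ are polynomial in the parameters and pseudocounts. By Hilbert's basis theorem, finitely many of them imply the rest. Together with $\alpha_t>0$, they define a semialgebraic set $S$ over $\mathbb Q$.

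By Tarski's theorem, the projection of $S$ to one coordinate is a finite union of points and intervals with algebraic endpoints. If it contains an irrational number, it therefore contains an algebraic irrational number. Also by Tarski's theorem, every nonempty fibre of $S$ over algebraic coordinates contains an algebraic point.

At an algebraic point of $S$, choose an integer $D\ge1$ whose product with each parameter is an algebraic integer. Then, for some constant $c$,
$$D^{c(|w|+1)}P(w)\ \text{ is an algebraic integer for all }w.\tag{4}$$
It suffices to show that algebraic pseudocounts satisfying (4) are rational, and that rational pseudocounts satisfying (4) are admissible.

**The pseudocounts are rational.** A series $\sum f_nz^n$ with algebraic coefficients is a *G-function* if it satisfies a linear differential equation over $\overline{\mathbb Q}(z)$, and both the conjugates of $f_n$ and the common denominator of $f_0,\dots,f_n$ grow at most exponentially. We use the André–Chudnovsky–Katz theorem (see Rivoal, 2022): *the minimal homogeneous linear differential equation of a nonzero G-function is Fuchsian and has rational exponents at every point, including infinity.*

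Let $\alpha=\alpha_t$. The probability of $n$ copies of symbol $t$ is $f_n=(\alpha)_n/(\gamma)_n$. The series $F=\sum f_nz^n={}_2F_1(\alpha,1;\gamma;z)$ satisfies
$$z(1-z)F'+(\gamma-1-\alpha z)F=\gamma-1.\tag{5}$$
It is a G-function, by (4) and because $f_{n+1}/f_n\to1$ under every conjugation. It is not a rational function, because its radius of convergence is $1$ while $f_n\to0$.

If $\gamma=1$, then $F=(1-z)^{-\alpha}$ has exponent $-\alpha$ at $1$, so $\alpha$ is rational. If $\gamma\ne1$, a homogeneous equation of order one together with (5) would make $F$ rational. The minimal equation is then the hypergeometric equation of order two. It has exponent $1-\gamma$ at $0$ and exponent $\alpha$ at infinity, so again $\alpha$ is rational.

**The urn is admissible.** Let $s$ be a common denominator of the pseudocounts, and let $\langle x\rangle\in(0,1]$ be congruent to $x$ modulo $1$. Take $\epsilon=\pm1$ and a sufficiently large prime $p\equiv\epsilon\pmod s$. For $x\in\{\alpha_1,\dots,\alpha_k,\gamma\}$, the number
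$$i(x)=p\langle\epsilon x\rangle-x$$
is an integer in $[0,p)$, and $x+i(x)$ has positive $p$-adic valuation. Hence $(x)_n$ is a $p$-adic unit for $n\le i(x)$, and it has positive valuation for $n>i(x)$.

Let $w$ contain symbol $t$ exactly $i(\alpha_t)$ times, so that $|w|<kp$. The numerator in (1) is a $p$-adic unit. Thus $p$ divides the reduced denominator of $P(w)$ whenever $|w|>i(\gamma)$, that is, whenever
$$\sum_t\langle\epsilon\alpha_t\rangle>\langle\epsilon\gamma\rangle.\tag{6}$$

Now $\langle x\rangle+\langle-x\rangle$ equals $2$ for integers and $1$ otherwise. Summed over both signs, the left side of (6) is $k$ plus the number of integer pseudocounts. The right side sums to $2$ if $\gamma$ is an integer and to $1$ if not. So for an inadmissible urn, (6) holds for at least one sign. By Dirichlet's theorem, infinitely many primes then occur in denominators, contradicting (4).

For the second assertion, every sufficiently large prime $p\le T/k$ with $p\equiv\epsilon\pmod s$ must divide the common denominator of the parameters. By the prime number theorem for progressions, the product of these primes is $2^{\Omega(T)}$. $\square$

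## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 1

Let segment $0$ be the first symbol. For $j\ge1$, let segment $j$ consist of positions $2^{j-1}+1,\dots,2^j$. We use two buffer stacks. The start clauses draw a record from $\Lambda_1$ and put segment $0$ in one buffer.

While segment $j$ is popped from one buffer and emitted, the machine computes the record of stage $2^{j+1}$ and pushes segment $j+1$, last symbol first, on the other buffer. This takes at most $c2^j$ steps for some integer $c$. So $2c$ steps per emitted symbol suffice. The machine waits if it finishes early.

Represent each tape by two stacks, and each stack by a term of unary functors ending in $\mathtt{nil}$. A configuration is an atom whose predicate is the control state and whose arguments are the stacks. One emission and $2c$ steps inspect fewer than $\delta$ symbols of each stack, for some constant $\delta$.

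As bodies, take all atoms in which each argument consists either of $\delta$ functors applied to its own variable, or of fewer than $\delta$ functors applied to $\mathtt{nil}$. Each configuration matches exactly one body, so no conflict resolution is needed. For each body, introduce a transition for each possible result of the emission and the $2c$ steps, with its rational probability. Every variable of a head occurs in the body, and the outputs are ground. $\square$

### B.2 Proof of Lemma 2

Since $\gamma\ge1$, we have $N_0\ge s$ and $h\ge11$. The definition of $q$ gives
$$2^h\le q\le2^{h+3},\qquad q2^h\le 2^m-qN_0<q2^h+N_0+2^h<2^{2h+4}.\tag{7}$$

Setting up a block takes time polynomial in $h$, which is at most a constant times the length of the preceding block. The first block takes constant time. The binary counters $A-A_0$ and $A+B-N_0$ take amortized constant time per symbol.

Cases 1 and 2 are detected by comparing $x$ with $qA_0$, and the bitwise complement of $x$ with $qB_0$, one bit at a time. Case 3 reads all $m$ bits and takes $O(m)$ steps. Thus every trial, including the rewinding of heads, takes time proportional to the number of bits it reads.

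A trial that reads only zeros stops at the leading one of $qA_0$. It reads
$$m-\lfloor\log(qA_0)\rfloor\le\log(N_0/A_0)+4$$
bits. Let $|w|=n$. Then $N_0\le cn$ for a constant $c\ge1$, and every block has length at most some $\tau=O(\sqrt n)$. The first $\tau$ ones of $w$ cost $O(\log 2n)$ bits each. When the $(\tau+i)$-th one is printed, $A_0\ge i$. So the ones cost at most
$$O(\sqrt n\log 2n)+\sum_{i=1}^n\big(\log(cn/i)+4\big)=O(n)$$
bits in total. The zeros are symmetric. $\square$

### B.3 Rules for Rates

We use five elementary facts.

**(R1)** A function of rate $c$ also has rate $c+1$: keep the estimate with probability $2^{-n}$, and otherwise return $0$.

**(R2)** Rates add under products, by multiplying independent estimates. The sum or difference of two functions of rate $c$ has rate $c+1$: choose one of the two terms by a fair coin and keep its signed estimate with probability $2^{1-n}$.

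**(R3)** Suppose a linear procedure returns each $y\in\mathcal Y$ with probability $2^{Jn}\pi(y)$, and otherwise nothing. If $f(\cdot,y)$ has rate $c$, with $y$ as part of the input, then $\sum_y\pi(y)f(\cdot,y)$ has rate $c-J$. In particular, summing over all strings of $\ell n$ bits raises a rate by $\ell$.

**(R4)** A product of $O(n)$ factors from a fixed finite set of rationals has some rate, provided the factors can be listed in linear time. Pad the list with ones to length $\ell n$, and let $2^t\ge1$ bound the absolute values. Toss a coin of bias $|r|/2^t$ for each factor $r$. Return the sign of the product if all tosses succeed, and $0$ otherwise. This gives rate $t\ell$.

**(R5)** Let $\mathcal Y$ be a set of bit strings of length $O(n)$ with a prefix-free code such that $|\mathrm{code}(y)|\le|y|-Jn$. Suppose that in linear time one can decode the code word at the start of a bit stream, or find that there is none. Then a linear procedure returns each $y\in\mathcal Y$ with probability $2^{Jn-|y|}$, and otherwise nothing. It decodes fair bits and keeps the result $y$ with probability $2^{|\mathrm{code}(y)|+Jn-|y|}$.

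### B.4 Division by Small Integers

A fixed set of coins cannot produce probability $1/d$ for every $d$ in bounded time. It can do so up to a common factor very close to one.

**Lemma 4.** *For all integers $\ell\ge2$ and $C\ge1$ there are numbers $X_n$ such that $X_n$ has rate $-C$, and $(1-X_n)/d$ has rate $0$ as a function of $n$ and of the integer $d\in[1,\ell n]$.*

*Proof.* Call a word over $64$ letters *mixed* if no letter fills more than half of its positions. Let $r=\lceil\log \ell n\rceil$. For $j=1,\dots,r$, provide $\lceil2r/j\rceil$ slots of length $2^j$. Their total length $S$ is $O(2^r)=O(n)$, because $\sum_{j\le r}2^j/j=O(2^r/r)$.

Fill the slots in order. For each slot, draw uniform words of its length, using six bits per letter, until a mixed word appears. Give up as soon as the total length of the rejected words exceeds $S+Cn$. This experiment takes linear time. Let $X_n$ be the probability of giving up. It does not depend on $d$.

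*The rate of $X_n$.* A word of length $N$ that is not mixed is determined by its majority letter, a mask of that letter's positions, and at most $N/2-1$ other letters. With padding, this takes $6+N+6(N/2-1)=4N$ bits.

Encode each draw by a flag, followed by these $4N$ bits if it is rejected and by its $6N$ bits if it is accepted. A rejection saves $2N-1\ge N$ bits. An acceptance loses one bit, and there are at most $S$ acceptances. Thus every history that gives up is shortened by at least $Cn$ bits. The code is prefix-free and can be decoded and checked in linear time. By (R5), $X_n$ has rate $-C$.

*The rate of $(1-X_n)/d$.* Factor $d$ by trial division, which takes $O(n)$ steps. A prime in $(2^{j-1},2^j]$ is at least $2^{j/2}$. So $d$ has at most $2r/j$ prime factors in this range, counted with multiplicity. Assign each of them its own slot of length $2^j$.

Run the experiment. Whether it gives up depends only on the pattern of rejections. Hence, given that it succeeds, the slots hold independent uniform mixed words.

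If $p$ is assigned to a slot, the first $p$ letters in that slot are not all equal. As $p$ is prime, their $p$ rotations are distinct. Rotating them keeps the word mixed. So they form the lexicographically least of their rotations with probability exactly $1/p$.

This property is tested in linear time by the scan of Duval (1983). The scan uses two copies of the word, and the rewinding of one head is charged to its earlier advances. Return $1$ if the experiment and all these tests succeed, and $0$ otherwise. The expectation is $(1-X_n)/d$. $\square$

### B.5 Estimating $P$ and $1/P$

Let $w$ have $a$ ones and $b$ zeros, and put $L=|w|+\gamma-1$. Since $\gamma$ is an integer and $-\beta=\alpha-\gamma$, the factors of $(-1)^b(\beta)_b$, of $(\alpha-\gamma+1)_{\gamma-1}$ and of $(\alpha)_a$ form a progression of $L$ numbers with difference one, ending at $\alpha+a-1$. Also $(\gamma)_{|w|}=L!/(\gamma-1)!$. Therefore
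$$P(w)=(-1)^b\binom{\alpha+a-1}{L}\Big/\binom{\alpha-1}{\gamma-1}.\tag{8}$$
The divisor is a rational constant. It is nonzero because $\alpha$ is not an integer.

**Lemma 5.** *Take $\ell=s(\gamma+1)$ in Lemma 4. There are integers $c_1,c_2\ge0$, independent of $C$, such that on words of length at most $n$ the function $P(w)$ has rate $c_1$ and $(1-X_n)/P(w)$ has rate $c_2$.*

*Proof.* Let $A=s(\alpha+a)$ and $g=(1+z)^{1/s}-1$. Then
$$\binom{\alpha+a-1}{L}=\sum_{i=0}^L(-1)^{L-i}[z^i](1+g)^A,\qquad g=\frac zs-\sum_{j=2}^s\frac1s\binom sj g^j .$$
By the second equation, $g$ is the generating function, by number of leaves, of weighted ordered trees. A leaf has weight $1/s$, and a node with $j\in[2,s]$ children has weight $-\binom sj/s$.

The binomial coefficient is thus a sum over all ways of choosing a subset of $\{1,\dots,A\}$ and a tree for each of its elements, with at most $L$ leaves in total. Such a forest has at most $2L$ nodes. A mask for the subset and the padded preorder list of degrees describe it uniquely in $O(n)$ bits. Counters check this description in linear time. Each summand is a sign times the product of the node weights. Now (R3), (R4) and (8) give $c_1$.

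If $L=0$, then $P(w)=1$ and Lemma 4 applies with $d=1$. For $L\ge1$, partial fractions give
$$\binom{\alpha+a-1}{L}^{-1}=\sum_{i=0}^{L-1}(-1)^{L-1-i}\,L\binom{L-1}{i}\frac{s}{A-s(i+1)}.$$
Each denominator is a nonzero integer of absolute value at most $\ell n$. The factor $L\binom{L-1}{i}$ counts the pairs of an index in $\{1,\dots,L\}$ and an $i$-element subset of $\{1,\dots,L-1\}$. After multiplication by $1-X_n$, we therefore have a sum, over strings of $O(n)$ bits, of terms $\pm s(1-X_n)/d$. By Lemma 4, $(1-X_n)/d$ has rate $0$ whatever $C$ is. So (R2)–(R4) and (8) give a rate $c_2$ independent of $C$. $\square$

### B.6 Proof of Lemma 3

Choose, in this order,
$$C=E+c_1+2,\qquad J=E+c_1+c_2+1,\qquad K=4J+20.$$
None of $c_0,c_1,c_2$ depends on $C$, $J$ or $K$.

**(i)** We encode a run trial by trial. A trial that ends in case 1 after $\lambda$ bits has read the first $\lambda-1$ bits of the $m$-bit number $qA_0$ and then a zero. Case 2 is symmetric. Given the state of the generator, such a trial is determined by its case and by $\lambda$. Encode it by a flag, the case, $\lfloor\lambda/2\rfloor$ in unary with a terminator, and the parity of $\lambda$. This takes at most $\lambda/2+4$ bits, and the trial prints a symbol.

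Encode a trial in case 3 by the other flag and the offset $z$. By (7), this takes $2h+5$ bits, which is at most $3m/4$ because $h\ge11$.

Copying the ignored bit as well, an $n$-late run $y$ receives a code word of length at most
$$\tfrac34|y|+5n\le|y|-Jn,$$
since $|y|>Kn$. Late runs have length at most $Kn+O(\log 2n)$. The decoder simulates the generator, checks each trial's code, and applies the stopping rule. Hence the code is prefix-free and decodable in linear time, and (R5) applies.

**(ii)** Write $R_n=X_nR_n+(1-X_n)R_n$, and use a different expression for $R_n$ in each term:
$$R_n(w)=X_n\big(P(w)-G_n(w)\big)+\sum_{\substack{y\ n\text{-late}\\ \mathrm{out}(y)\preceq w}}2^{-|y|}\,P(w)\,\frac{1-X_n}{P(\mathrm{out}(y))}.$$
Running the generator shows that $G_n$ has rate $0$. So the first term has rate $c_1+1-C=-E-1$. By part (i), Lemma 5 and (R3), the second has rate $c_1+c_2-J=-E-1$. Their sum has rate $-E$. $\square$

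### B.7 Correctness of the Repair

We have $|y^*|\le2c_0n$, and each of $2^{-Jn}$, $\kappa_n$ and $2^{n+1}\kappa_{2n}$ is at most $2^{-En}$. So each branch in line 3 has probability at most $2^{-2n}\le\frac14$. The probability of discarding $d_1(uv)$ in branch (b) is also at most $2^{2c_0n-En}<1$. All these probabilities are powers of two with exponents of size $O(n)$. By Lemmas 2 and 3, the doubling procedure is therefore well defined and linear. The output of the record it returns always extends $u$.

Let the input have distribution $\Lambda_n$, and fix $u$. Line 3 is reached, for this $u$, only from the record $d_0(u)$ and only when that record is extended to $y^*$. Since (3) leaves the probability of $d_0(u)$ unchanged, this event has probability exactly $2^{-|y^*|}$. The three branches are thus entered with unconditional probabilities $2^{-Jn}$, $\kappa_n$ and $2^{n+1}\kappa_{2n}$.

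Consider a $2n$-timely run $y\ne y^*$ whose output begins with $u$. It has exactly one prefix $y'$ that is $n$-timely or $n$-late.

- If $y'$ is $n$-timely and $y'\ne d_1(u)$, only line 2 returns $y$. The probability is $2^{-|y'|}2^{|y'|-|y|}=2^{-|y|}$.
- If $y'$ is $n$-late, only branch (a) returns $y$. The probability is $2^{-Jn}2^{Jn-|y'|}2^{|y'|-|y|}=2^{-|y|}$.
- If $y'=d_1(u)$, line 2 contributes $(2^{-|y'|}-\kappa_n)2^{|y'|-|y|}$. Branch (b) contributes $\kappa_n2^{|y'|-|y|}$, less $\kappa_{2n}$ if $y$ has the form $d_1(uv)$.

In every case, $y$ is returned with probability $\Lambda_{2n}(y)$. A token $\bot_{uv}$ is returned only by branch (c), with probability
$$2^{n+1}\kappa_{2n}\cdot2^{-n}\cdot\frac{1+\mathbb E[Z]}2=\kappa_{2n}+R_{2n}(uv)=\Lambda_{2n}(\bot_{uv}).$$

Finally, the procedure returns a record whose output begins with $u$ with probability $P(u)$. Under $\Lambda_{2n}$, these records also have total probability $\sum_vP(uv)=P(u)$. The two distributions agree on all of them other than $y^*$, so they agree on $y^*$ too.

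The distribution $\Lambda_1$ has finite support and rational probabilities. Lemma 1 now gives the theorem. $\square$

## Appendix C. Proof of Theorem 3

Suppose a PCFG generates $Q$. It is consistent and does not generate the empty word. By Theorem 6 of Abney et al. (1999), it has an equivalent PCFG in Greibach normal form. Let that grammar have $\nu$ nonterminals, with at most $\rho\ge1$ of them on any right-hand side.

For a nonterminal $Y$, let $I_Y(x)$ be the total probability of the trees with root $Y$ and yield $x$. Let $O_Y(u,v)$ be the total probability of the partial trees from the start symbol with yield $uYv$. Distinct nonterminal nodes of a tree span distinct intervals, so $O_Y(u,v)I_Y(x)\le Q(uxv)$.

In a tree for a word of length $n\ge4$, descend to the nonterminal child with the longest yield until that yield has length at most $n/2$. It then has length at least $n/(4\rho)$. Hence every $w$ of length $n$ has a factorization $uxv$ and a nonterminal $Y$ with
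$$\frac n{4\rho}\le|x|\le\frac n2,\qquad O_Y(u,v)I_Y(x)\ge\frac{Q(w)}{\nu n^2}.$$

Fix $\nu+1$ distinct numbers $\theta\in(0,1)$. For each, take the word of length $n$ whose $i$-th symbol is $\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$. Each of its factors of length $l$ has $l\theta+O(1)$ ones. Two of these words, $w=uxv$ and $w'=u'x'v'$, share the nonterminal $Y$. Consequently
$$Q(ux'v)\,Q(u'xv')\ge\frac{Q(w)Q(w')}{\nu^2n^4}.\tag{9}$$

By Stirling's formula, a word of length $l$ with $a$ ones has probability $2^{-l-lH(a/l)+O(\log 2l)}$ under $Q$, where $H$ is the binary entropy. The two words on the left of (9) have total length $2n$. Each combines two parts of length $\Omega(n)$ whose frequencies of ones differ by $\Omega(1)$. Since $H$ is strictly concave, the left side is at most $2^{-\Omega(n)}Q(w)Q(w')$. This contradicts (9) for large $n$. $\square$

## Appendix D. Proof of Theorem 4

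First feed the transducer independent symbols that equal $1$ with probability $z$. Put $\theta=(1+\sqrt z)/2$, $\eta=1-\theta$ and $e=\theta\eta=(1-z)/4$. The letter $\mathtt d$ has probability $z$, and each other letter has probability $e$.

Let $W_r$ be the set of words of length $r$ over $\{\mathtt a,\mathtt b,\mathtt d\}$ that neither begin with $\mathtt b$ nor contain $\mathtt{ab}$. Let $\pi(x)$ be the product of the letter probabilities in $x$.

Let $w$ have odd length, with $j$ occurrences of its minority symbol and $j+2r+1$ of its majority symbol. We claim that when $w$ has been printed, $\sigma$ is the majority symbol and the stack, read from the bottom, lies in $W_r$. Moreover, for each $x\in W_r$,
$$\Pr[\text{output }w,\ \text{stack }x]=\tfrac12e^j\pi(x).$$

This holds for $|w|=1$. Given the previous output, each pair of new symbols arises from just one kind of action, and each action preserves the formula.

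- Printing $01$ or $10$ has probability $e$ and raises $j$ by one.
- Pushing leaves $j$ unchanged and produces each word of $W_{r+1}$ in exactly one way.
- Popping produces $x\in W_{r-1}$ from $x\mathtt a$ and the letter $\mathtt b$. These two letters contribute $e^2$, and $j$ rises by two.
- Reading $\mathtt b$ on the empty stack has probability $e$, changes the majority symbol, and raises $j$ by one.

Let $V_r=\sum_{x\in W_r}\pi(x)$. Then $V_0=1=\theta+\eta$ and $V_1=e+z=\theta^3+\eta^3$. For $r\ge1$, the set $W_r\{\mathtt a,\mathtt b,\mathtt d\}$ is the disjoint union of $W_{r+1}$ and $W_{r-1}\mathtt{ab}$. As $2e+z=\theta^2+\eta^2$, this gives
$$V_{r+1}=(\theta^2+\eta^2)V_r-\theta^2\eta^2V_{r-1},$$
and so $V_r=\theta^{2r+1}+\eta^{2r+1}$. A word with $a$ ones and $b$ zeros is therefore printed with probability $\frac12(\theta^a\eta^b+\eta^a\theta^b)$. Even lengths follow by summing over one more symbol.

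The add-½ urn is the mixture of i.i.d. sequences with bias $z=\cos^2\varphi$, where $\varphi$ is uniform on $[0,\pi]$. On this input, the transducer prints the mixture with bias $(1\pm|\cos\varphi|)/2$, with a fair sign. That bias is distributed as $\cos^2(\varphi/2)$, and hence as $\cos^2\varphi$. So the transducer maps the urn to itself.

The first symbol of every copy is a fair bit. Its first $n$ symbols depend only on its own coins and on the first $\lfloor n/2\rfloor<n$ symbols of the next copy. By induction on $n$, the first $n$ symbols of every copy follow the urn. $\square$
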